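\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Targets and Triggers of Optimal Impulse Dividends for Refracted L\'evy Risk Models with Log-Convex Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal dividends with a fixed transaction cost $\beta>0$ for a spectrally negative L\'evy process whose drift is lowered at $n$ thresholds. An optimal strategy pays when the surplus reaches a \emph{trigger} and reduces it to a \emph{target}. Assume that the L\'evy measure has a log-convex tail. Under classical ruin, or exponential Parisian ruin without a lower barrier, we prove that $n+1$ targets suffice. The bound is attained under classical ruin. The triggers obey no such bound: with classical ruin, one threshold and a log-convex claim density, they can form a half-line together with an affine copy of any compact set, and infinitely many payment intervals can be necessary. An ultimate bankruptcy barrier below zero changes the answer. The bound $n+1$ then holds for the targets above an explicit level, but with one threshold and a suitable log-convex density, any finite arrangement of targets and compact trigger sets occurs, up to an affine map.

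\medskip
\noindent{\bf MR(2010) Subject Classification:} 60G51, 93E20, 91B30
\end{abstract}

\section{Introduction}

A central question in the dividend problem of De Finetti \cite{DF} is which claim distributions lead to simple optimal strategies. In general several bands may be needed; see Azcue and Muler \cite{AM} and, with fixed costs, Avram, Palmowski and Pistorius \cite{APP}. For a spectrally negative L\'evy process (SNLP), one barrier is optimal if the L\'evy density is completely monotone (Loeffen \cite{L08}), if it is log-convex (Kyprianou, Rivero and Song \cite{KRS}), or if only the tail is log-convex (Loeffen and Renaud \cite{LR}). With a fixed cost the barrier becomes a $(c_1,c_2)$ strategy, which pays down to $c_1$ from every level at or above $c_2$. Its optimality was proved by Loeffen \cite{L09} for log-convex densities, and by Renaud \cite{R24} for log-convex tails under exponential Parisian ruin.

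Less is known for the refracted processes of Kyprianou and Loeffen \cite{KL}, whose drift drops above a threshold. Czarna and Kaszubowski \cite{CK} consider impulse dividends under deterministic Parisian delays. Gao, Lv and He \cite{GLH}, the starting point of this paper, consider exponential delays together with an ultimate bankruptcy barrier. Both papers give a sufficient condition for a $(c_1,c_2)$ strategy in terms of a scale function, and examine it for Brownian motion and exponential claims. Related work includes Marciniak and Palmowski \cite{MP} on surplus-dependent premiums without fixed costs, and Wang, Xu, Yamazaki, Yan and Zhou \cite{WXYYZ} on diffusions with two-valued coefficients. We ask what log-convexity, the standard hypothesis of the L\'evy theory, implies for the refracted problem.

The model is as follows. Let $X$ be an SNLP with triplet $(\gamma,\sigma,\nu)$ and non-monotone paths, where $\nu$ is carried by $(0,\infty)$. Given thresholds $0\le b_1<\dots<b_n$ and rates $\delta_i>0$, the uncontrolled surplus solves
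\begin{equation}\label{R}
R_t=X_t-\int_0^t\Delta(R_s)\,\dd s,\qquad \Delta(x)=\sum_{i=1}^n\delta_i\one\{x>b_i\}.
\end{equation}
If $X$ has bounded variation (BV), we require $\sum_i\delta_i$ to be smaller than its drift $\mu$. No condition is needed for unbounded variation (UBV). Equation \eqref{R} has a unique strong solution, which is a strong Markov process \cite[Theorem 1, Lemmas 2 and 3]{CPRY}.

A strategy $\pi$ consists of stopping times $0\le\tau_1<\tau_2<\cdots$, possibly infinite from some index on, and $\mathcal F_{\tau_j}$-measurable payments $\xi_j\ge\beta$. The controlled surplus $U$ evolves as $R$ between payments, and $U_{\tau_j}\ge0$ after each payment. Ruin occurs when $U$ goes below $-l$, or when an excursion below zero outlasts an independent exponential delay of rate $m\ge0$. As in \cite[Proposition 1.1]{GLH}, we put the delay into the discount factor. For $q>0$ and $\beta>0$, let
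\[
Z_t=\exp\Big(-qt-m\int_0^t\one\{U_s<0\}\,\dd s\Big)\one\Big\{\inf_{s\le t}U_s\ge-l\Big\},\qquad Z_\infty=0,
\]
\begin{equation}\label{V}
V_\pi(x)=E_x\Big[\sum_{j\ge1}Z_{\tau_j}(\xi_j-\beta)\Big],\qquad V(x)=\sup_\pi V_\pi(x).
\end{equation}
We allow $l\in[0,\infty]$. Thus $l=0$ is classical ruin, $l=\infty$ is pure Parisian ruin, and $n=1$ with $0<l<\infty$ is the model of \cite{GLH}.

A $(c_1,c_2)$ strategy is simple in two ways: it has one target $c_1$, and its triggers form one interval $[c_2,\infty)$. Under refraction these two features behave very differently. For log-convex tails we prove the following.

\begin{enumerate}
\item If $l\in\{0,\infty\}$, every target except the largest is separated from its triggers by a threshold (Theorem \ref{main}). Hence there are at most $n+1$ targets, and a strategy with at most $n+1$ payment intervals loses at most $(n+1)\beta$. For $l=0$ the number $n+1$ is attained (Proposition \ref{sharp}).
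\item Already for $n=1$, $l=0$ and log-convex densities, the triggers can form a half-line together with an affine copy of any compact set (Theorem \ref{triggers}).
\item If $0<l<\infty$, at most $n+1$ targets lie above an explicit level $x_*$. There is no bound on the total number: for every $m\ge0$ and $l\in(0,\infty)$, any finite arrangement of targets and compact trigger sets occurs, up to an affine map, with $n=1$ and some log-convex density (Theorem \ref{targets}).
\end{enumerate}

So the model with an ultimate bankruptcy barrier admits optimal strategies that are impossible in both of its limiting cases. Theorem \ref{targets} also shows that \cite[Lemma 4.6]{GLH}, which deduces optimality of a $(c_1,c_2)$ strategy from smoothness alone, cannot hold as stated. This does not affect the sufficient condition in \cite[Theorem 4.7]{GLH}.

The proof of the upper bound does not study the refracted scale function. It compares $V$ with one test function, built from the running maximum of $V(x)-x$, at a target, a trigger and a further target. For the examples we prescribe the value function and solve a Volterra equation for the claim distribution.

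Section 2 collects facts on scale functions and log-convex tails. Section 3 gives the optimality conditions and defines targets and triggers. Section 4 proves the upper bound, and Section 5 contains the constructions. Two technical proofs are in the Appendix.

\section{Preliminaries}

\subsection{Scale function and generator}

The Laplace exponent of $X$ is
\[
\psi(\lambda)=\tfrac12\sigma^2\lambda^2+\gamma\lambda+\int_0^\infty\big(e^{-\lambda z}-1+\lambda z\one\{z<1\}\big)\nu(\dd z),
\]
and $\phi(q)$ is the positive root of $\psi=q$. The scale function $W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi-q)$. It vanishes at $0$ exactly in the UBV case. We refer to \cite[Chapter 8]{K} for these facts and for the exit identities.

No dividend is paid below zero, and $R$ moves there as $X$. Hence $V=0$ below $-l$, and for $-l\le x<0$,
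\begin{equation}\label{red}
V(x)=V(0)\frac{W^{(q+m)}(x+l)}{W^{(q+m)}(l)}\quad(l<\infty),\qquad V(x)=V(0)e^{\phi(q+m)x}\quad(l=\infty).
\end{equation}

Let $\mathcal A$ be the generator of $X$. For $x>0$ put
\[
k(x)=q+\nu(x,\infty),\qquad P(x)=\gamma-qx+\int_0^\infty\big(z\one\{z<1\}-x\wedge z\big)\nu(\dd z).
\]
Then $P'=-k$ a.e., and $P$ is the result of applying $\mathcal A-q$ to $x^+$. If $\rho$ is a finite measure on $(-\infty,a]$, where $a\ge0$, and $G(x)=x^++\rho(-\infty,x]$, Fubini's theorem gives
\begin{equation}\label{gen}
(\mathcal A-q)G(x)=P(x)-\int k(x-y)\rho(\dd y),\qquad x>a.
\end{equation}

We use Dynkin's formula in the following form. Let $G$ be a Borel function, bounded on left half-lines, that is affine with slope one near a compact interval $I$. Let $\tau$ be the minimum of $1$ and the exit time of $R$ from $I$. Then $(\mathcal A-q)G$ is continuous on $I$, and for $x\in I$,
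\begin{equation}\label{dynkin}
E_x\big[e^{-q\tau}G(R_\tau)\big]=G(x)+E_x\int_0^\tau e^{-qs}\big((\mathcal A-q)G-\Delta\big)(R_s)\,\dd s .
\end{equation}
In the BV case, \eqref{dynkin} only requires $G$ to be affine with slope one on $I$ itself, and $\tau>0$ a.s.\ even when $x$ is the left endpoint of $I$.

\subsection{Log-convex tails}

The hypothesis of Section 4 is
\begin{equation}\tag{LC}
k\ \text{is log-convex on }(0,\infty).
\end{equation}
It holds if $\nu=0$ or if the tail of $\nu$ is log-convex, in particular if $\nu$ has a log-convex density. Under (LC), $\nu$ has the right-continuous density $\kappa(z)=-k'(z+)$, and $r=\kappa/k$ is nonincreasing. Consequently, on $x>\max(y,y_0)$,
\begin{equation}\label{ratios}
\frac{k(x-y)}{k(x-y_0)}\ \text{is nondecreasing if }y\le y_0,\qquad
\frac{\kappa(x-y)}{k(x-y_0)}\ \text{is nonincreasing if }y\ge y_0 .
\end{equation}

For a finite bankruptcy barrier we need the level
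\[
x_*=\inf\{x>0:\ r(x)P(x)\le k(x)\}.
\]
It is finite because $P(x)\to-\infty$, and it depends only on $X$ and $q$. The next lemma is proved in Appendix \ref{appA}. It is related to the monotonicity results of Brown \cite{B} for renewal processes with decreasing failure rate.

\begin{lemma}\label{redlemma}
Assume (LC) and $0<l<\infty$. Then
\[
x\longmapsto\frac1{k(x)}\int_{[0,l]}\kappa(x+l-u)\,W^{(q+m)}(\dd u)
\]
is nonincreasing on $(x_*,\infty)$.
\end{lemma}

\section{Conditions for optimal impulse control}

This section does not use (LC). For $x\ge0$ let
\[
\mathcal Mv(x)=\sup_{0\le y\le x}\{v(y)+x-y-\beta\},\qquad S_v=\{x\ge0:\ v(x)=\mathcal Mv(x)\}.
\]
Let $v\ge0$ be nondecreasing, zero below $-l$ and continuous on $[-l,\infty)$. We call $v$ a \emph{solution} if the following hold for every starting point, with $Z$ computed along $R$:
\begin{enumerate}
\item[(H1)] $v\ge\mathcal Mv$ on $[0,\infty)$;
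\item[(H2)] $Z_tv(R_t)$ is a supermartingale;
\item[(H3)] $Z_tv(R_t)$, stopped when $R$ enters $S_v$, is a local martingale.
\end{enumerate}
The set $S_v$ is closed. For $c\in S_v$, let $a(c)$ be the largest maximiser of $v(y)-y$ on $[0,c]$. Then $a(c)\notin S_v$ and $c-a(c)-\beta=v(c)-v(a(c))\ge0$. So we may define the strategy $\pi_v$ that waits outside $S_v$ and pays from $c\in S_v$ down to $a(c)$.

\begin{lemma}[Verification Lemma]\label{ver}
If $v$ is a solution, then $V\le v$. Moreover $V(x)=V_{\pi_v}(x)=v(x)$ if $v$ has at most linear growth, or if $x\le c$ for some $c\in S_v$.
\end{lemma}

\begin{proof}
For any strategy, (H1) shows that the loss at the $j$th payment,
\[
\ell_j=v(U_{\tau_j}+\xi_j)-v(U_{\tau_j})-\xi_j+\beta,
\]
is nonnegative. Optional stopping between consecutive payments gives
\begin{equation}\label{loss}
v(x)\ge E_x\Big[\sum_{j\le N}Z_{\tau_j}(\xi_j-\beta+\ell_j)\Big]+E_x\big[Z_{\tau_N}v(U_{\tau_N})\big].
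\end{equation}
Hence $V\le v$.

Now suppose that $v$ has at most linear growth and that the strategy always pays no later than its entry into $S_v$. We have $U\le X$, and $e^{-qt}X_t^+$ tends to zero and has an integrable supremum. By (H3), \eqref{loss} is then an equality. Also $\tau_N\to\infty$, because $N\beta\le X_{\tau_N}$ when $\tau_N<\infty$. Letting $N\to\infty$ gives
\begin{equation}\label{gap}
v(x)-V_\pi(x)=E_x\Big[\sum_{j\ge1}Z_{\tau_j}\ell_j\Big].
\end{equation}
For $\pi_v$ all the losses vanish. If $x\le c\in S_v$, the surplus under $\pi_v$ never exceeds $c$, since there are no upward jumps. In that case no growth condition is needed.
\end{proof}

\begin{proposition}\label{exist}
The value function $V$ is a solution and $V(x)\le x^++1/\phi(q)$. The strategy $\pi_V$ is optimal, and $S_V$ is unbounded.
\end{proposition}

The proof uses the usual iterated optimal stopping and is given in Appendix \ref{appB}. From now on,
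\[
f(x)=V(x)-x,\qquad S=S_V .
\]
The points $c\in S$ are the \emph{triggers}, and the points $a(c)$ are the \emph{targets}. Condition (H1) reads
\begin{equation}\label{draw}
f(x)\ge\max_{[0,x]}f-\beta\quad\text{for }x\ge0,\qquad\text{with equality exactly on }S.
\end{equation}
Since $a(c)$ is the largest maximiser, for $c,c'\in S$ we have
\begin{equation}\label{order}
a(c')>a(c)\quad\Longrightarrow\quad a(c')>c\ \text{ and }\ f(a(c'))\ge f(a(c)).
\end{equation}
In particular, distinct targets are more than $\beta$ apart.

\section{Optimal impulse control strategy}

\subsection{Location of the targets}

\begin{theorem}\label{main}
Assume (LC). Let $c$ be a trigger with target $a=a(c)$, and suppose that $[a,c]$ contains no threshold. If $0<l<\infty$, suppose also that $a>x_*$. Then $a$ is the largest target.
\end{theorem}

\begin{proof}
Near $[a,c]$ the function $\Delta$ has a constant value, which we call $\delta$. If $l<\infty$, put $y_0=0$. If $l=\infty$, put $y_0=\sup\{y<0:V'(y)\le1\}$. In the latter case, \eqref{red} shows that $V'$ is nondecreasing on $(-\infty,0)$ and that $f$ is nondecreasing on $[y_0,0]$.

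\emph{Step 1: the test function.} Choose $\varepsilon\in(0,a)$ if $a>0$, choose $\varepsilon\in(0,-y_0)$ if $a=0>y_0$, and put $\varepsilon=0$ if $a=y_0=0$. Take $\varepsilon$ so small that $f\ge f(a)-\beta$ on $[a-\varepsilon,a]$. Define
\[
N(y)=\begin{cases}
f(a),& y\ge a-\varepsilon,\\
\max_{[0,y]}f,& 0\le y<a-\varepsilon,\\
f(y),& y<\min(0,a-\varepsilon),
\end{cases}
\qquad G(y)=y+N(y).
\]
By \eqref{draw} and the definition of $a$,
\begin{equation}\label{touch}
\begin{aligned}
&V\le G\ \text{ on }(-\infty,c], &\qquad& V(a)=G(a),\\
&V\ge G-\beta\ \text{ on }\mathbb R, && V(c)=G(c)-\beta .
\end{aligned}
\end{equation}
Put $A=(\mathcal A-q)G-\delta$. This function is continuous on $(a-\varepsilon,\infty)$.

\emph{Step 2: once $A'$ is negative, it stays negative.} The measure $\rho(\dd y)=\dd G(y)-\one\{y>0\}\dd y$ is nonnegative, finite and carried by $(-\infty,a]$. By \eqref{gen}, $A$ is locally Lipschitz on $(a,\infty)$, with right derivative
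\begin{equation}\label{Aprime}
A'(x)=-k(x)+\int\kappa(x-y)\rho(\dd y).
\end{equation}
We claim that $A'(x)/k(x-y_0)$ is nonincreasing on $(a,\infty)$.

Let $l<\infty$, so that $y_0=0$. The part of $\rho$ on $[0,a]$ is covered by \eqref{ratios}. If $l=0$, there is no other part. If $l>0$, the part on $[-l,0)$ is $\dd V$. It is covered by \eqref{red} and Lemma \ref{redlemma}, because $a>x_*$.

Let $l=\infty$. Let $\chi$ be the probability measure equal to $\dd V'$ on $(-\infty,y_0)$, with an atom $1-V'(y_0-)$ at $y_0$. Using $\int_s^t\kappa(x-y)\dd y=k(x-t)-k(x-s)$, we rewrite \eqref{Aprime} as
\begin{equation}\label{Aprime2}
A'(x)=-\int_{(-\infty,y_0]}k(x-y)\chi(\dd y)+\int_{[y_0,a]}\kappa(x-y)\,\dd N(y).
\end{equation}
Since $\dd N\ge0$ on $[y_0,a]$, the claim again follows from \eqref{ratios}.

\emph{Step 3: $A(c)<0$.} Take a small interval $I\subset(a,\infty)$ around $c$, and let $\tau$ be as in \eqref{dynkin}. Then $Z_\tau V(R_\tau)=e^{-q\tau}V(R_\tau)$. By (H2) and \eqref{touch},
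\[
V(c)\ge E_c\big[e^{-q\tau}(G-\beta)(R_\tau)\big]=V(c)+E_c\int_0^\tau e^{-qs}\big(A(R_s)+q\beta\big)\dd s .
\]
As $I$ is arbitrarily small, $A(c)\le-q\beta<0$.

\emph{Step 4: $A'<0$ somewhere in $(a,c)$.} First let $\varepsilon>0$. Take a small interval $I\subset(a-\varepsilon,c)$ around $a$ that is disjoint from $S$. By (H3), \eqref{touch} and $Z_\tau\le e^{-q\tau}$,
\begin{equation}\label{attarget}
V(a)=E_a[Z_\tau V(R_\tau)]\le E_a\big[e^{-q\tau}G(R_\tau)\big]=V(a)+E_a\int_0^\tau e^{-qs}A(R_s)\,\dd s .
\end{equation}
Thus $A(a)\ge0>A(c)$, which proves the assertion.

Now let $\varepsilon=0$, so that $a=y_0=0$ and $l\in\{0,\infty\}$. If $X$ has BV, then \eqref{attarget} holds for a small interval $I$ with left endpoint $0$. So $A\ge0$ at some point of $(0,c)$, and the assertion follows again. If $X$ has UBV, then $V$ is continuous at $0$; for $l=0$ this is because ruin from $0$ is immediate. Hence $\dd N$ has no atom at $0$. Formula \eqref{Aprime} for $l=0$, or \eqref{Aprime2} for $l=\infty$, then gives $A'<0$ on $(0,\infty)$.

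Steps 2--4 together show that
\begin{equation}\label{neg}
A(x)\le A(c)<0\qquad\text{for all }x\ge c .
\end{equation}

\emph{Step 5: there is no larger target.} Suppose that $a'=a(c')>a$. By \eqref{order}, $c<a'<c'$ and $d:=f(a')-f(a)\ge0$. The function $\widetilde G=G+d\,\one_{(c,\infty)}$ dominates $V$ on $(-\infty,c']$ and equals $V$ at $a'$. For $x>c$ we have $\Delta(x)\ge\delta$, so by \eqref{neg},
\[
(\mathcal A-q)\widetilde G(x)-\Delta(x)\le A(x)-d\,k(x-c)<0 .
\]
Take an interval $I\subset(c,c')$ around $a'$ that is disjoint from $S$. As in \eqref{attarget},
\[
V(a')\le E_{a'}\big[e^{-q\tau}\widetilde G(R_\tau)\big]<\widetilde G(a')=V(a'),
\]
a contradiction.
\end{proof}

\subsection{Number of targets and approximation by bands}

\begin{corollary}\label{count}
Assume (LC). If $l\in\{0,\infty\}$, there are at most $n+1$ targets. If $0<l<\infty$, there are at most $n+1$ targets in $(x_*,\infty)$ and finitely many in $[0,x_*]$.
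\end{corollary}

\begin{proof}
Let $a_1<\dots<a_J$ be targets, all above $x_*$ if $0<l<\infty$, and choose a trigger $c_j$ for each. The intervals $[a_j,c_j]$ are disjoint by \eqref{order}. By Theorem \ref{main}, each of the first $J-1$ contains a threshold. Hence $J\le n+1$. The last assertion holds because targets are more than $\beta$ apart.
\end{proof}

Section 5 shows that the triggers of one target can form a complicated set. Filling in its gaps costs at most one transaction fee per target.

\begin{corollary}\label{approx}
Assume (LC) and $l\in\{0,\infty\}$. Let $a_1<\dots<a_J$ be the targets, and let $I_j$ be the convex hull of the triggers of $a_j$. Let $\pi$ pay down to $a_j$ whenever the surplus lies in $I_j$, and wait otherwise. Then for all $x$,
\[
0\le V(x)-V_\pi(x)\le J\beta\le(n+1)\beta .
\]
\end{corollary}

\begin{proof}
The triggers of $a_j$ are the points of $S$ between $a_j$ and $a_{j+1}$, where $a_{J+1}=\infty$. So the intervals $I_j$ are closed and disjoint, and they cover $S$. Therefore \eqref{gap} applies with $v=V$.

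A payment from $y\in I_j$ has loss $f(y)-f(a_j)+\beta\le\beta$, and the loss is zero at $y=\min I_j$. After the first payment to $a_j$, the surplus never again exceeds $\min I_j$. Hence at most one payment to each target has a positive loss.
\end{proof}

\section{Examples}

In this section $X$ is a Cram\'er--Lundberg process with premium rate $\mu$, and $l<\infty$. Let $v\ge0$ be nondecreasing, zero below $-l$, and continuous and piecewise $C^1$ on $[-l,\infty)$. Put
\begin{equation}\label{h}
h(x)=(\mu-\Delta(x))v'(x)-\int_{[-l,x]}k(x-y)\,\dd v(y)-m\one\{x<0\}v(x),
\end{equation}
where $\dd v$ has the atom $v(-l)$ at $-l$. Then $Z_tv(R_t)-\int_0^tZ_sh(R_s)\dd s$ is a local martingale. Hence $v$ is a solution provided that
\begin{equation}\label{crit}
v\ge\mathcal Mv,\qquad h\le0\ \text{ a.e.},\qquad h=0\ \text{ a.e.\ outside }S_v .
\end{equation}

\subsection{Exponential claims: the bound is attained}

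\begin{proposition}\label{sharp}
For every $n\ge1$ there is a model with exponential claims, classical ruin and $n$ thresholds that has exactly $n+1$ targets.
\end{proposition}

\begin{proof}
Take $q=1$, $k(z)=1+e^{-z}$ and $v(0)=3$. The integral in \eqref{h} equals $Q=v+Y$, where $Y'=v'-Y$ and $Y(0)=3$.

We first choose the premium $p$ above the last threshold. With constant premium $p$, the function $3+x$ gives
\[
h_p(x)=p-4-x-2e^{-x},
\]
whose maximum is $h_p(\log2)=p-5-\log2$. The solution of $pv'=Q$ with $v(0)=3$ satisfies
\[
p\big(v'(x)-1\big)=-h_p(x)+\int_0^xk(x-y)\big(v'(y)-1\big)\dd y .
\]
For $p=5+\log2$ this gives $\inf v'>1$ and $v'\to\infty$. Now $v'$ is a combination of one growing and one decaying exponential, which depend continuously on $p$ and on the initial values of $(v,Y)$. We can therefore fix $p\in(5+\log2,6)$ such that $v'>1$ everywhere for all initial values near $(3,3)$.

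Let $\eta>0$ be small, and put $\beta=\eta^2/192$ and $p_j=6-j\eta$. Put $s_1=0$ and $s_j=(j-\frac12)\eta$ for $j\ge2$. We construct $v$ and the thresholds successively for $j=1,\dots,n$. The premium will be $p_j$ between $b_{j-1}$ and $b_j$, where $b_0=0$. Throughout the construction $v'=1+O(\eta)$, and so $Q(x)=6-x+O(\eta^2)$.

Starting at $s_j$, solve $p_jv'=Q$. Then $v'$ is decreasing and
\[
v'(x)-1=(j\eta-x)/6+O(\eta^2).
\]
So $v(x)-x$ rises by at least $\eta^2/48+O(\eta^3)>\beta$ to a maximum at $a_j=j\eta+O(\eta^2)$. Let $b_j=(j+\frac14)\eta+O(\eta^2)$ be the point at which it has fallen by $\beta$ from this maximum. If $j<n$, put $v'=1$ on $[b_j,s_{j+1}]$; there $h=p_{j+1}-Q<0$. Beyond $b_n$ use the premium $p$ and solve $pv'=Q$, so that $v'>1$.

This function satisfies \eqref{crit}, and $b_n\in S_v$. By Lemma \ref{ver}, $V=v$ on $[0,b_n]$. Hence $a_1,\dots,a_n$ are targets.

Suppose that, along a sequence $\eta\downarrow0$, there is no further target. Since $S$ is unbounded, $f(a_n)-\beta\le f\le f(a_n)$ on $[b_n,\infty)$. Thus $V(x)\to3+x$ uniformly on $[0,\infty)$. Fix an interval $I\subset(0,\infty)$ around $\log2$ on which $h_p>0$. The inequality $V(x)\ge E_x[e^{-q\tau}V(R_\tau)]$ at $x=\log 2$ passes to the limit and contradicts \eqref{dynkin}. So for small $\eta$ there are at least $n+1$ targets, and by Corollary \ref{count} exactly $n+1$.
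\end{proof}

\subsection{A degenerate refracted model and its perturbations}

From now on there is one threshold $b$. The premium is $\mu=2$ below $b$ and $p$ above it. We start from
\[
k_0(z)=q+e^{-z}+e^{-2z},\qquad \kappa_0(z)=e^{-z}+2e^{-2z}.
\]
The expected claim amount per unit time is $3/2$, and
\begin{equation}\label{strict}
\kappa_0\kappa_0''-(\kappa_0')^2=2e^{-3z}>0 .
\end{equation}
We first tune the model so that $h$ has a triple zero at the threshold.

\begin{lemma}\label{base}
Let $q>0$ and $m\ge0$ be sufficiently small. Prescribe either $l=0$ or a value $b\in[0,\frac12]$. Then the other of these two parameters can be chosen with $L:=l+b\in(1,2)$, together with $p\in(\frac32,2)$ and an increasing function $v_0$, so that $v_0'=1$ on $(b,\infty)$ and the function \eqref{h} for $(k_0,v_0)$ satisfies
\[
h=0\ \text{ a.e.\ on }(-l,b),\qquad h(b+s)=H(s):=-q\int_0^s(1-e^{-u})^2\dd u\quad(s>0).
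\]
The quantities $1/v_0(-l)$, $v_0(b)$ and $\sup v_0'$ are bounded uniformly in these choices. If $l=0$, then $v_0$ is strictly concave on $[0,b]$ and $v_0'(b-)<1$.
\end{lemma}

\begin{proof}
In the coordinate $y=x+l$, the equation $h=0$ below $b$ is the linear system
\[
2w'=(q+m\one\{y<l\})w+Y_1+\tfrac12Y_2,\qquad Y_i'=i(w'-Y_i),\quad i=1,2,
\]
where $Y_i(y)=i\int_{[0,y]}e^{-i(y-u)}\dd w(u)$. Take $w(0)=1$, so that $Y_i(0)=i$. The functions $w$, $w'$, $Y_1$ and $Y_2$ are positive.

For $q=m=0$, the ratio $\Gamma=Y_1/Y_2$ solves $\Gamma'=\frac14+\Gamma-\Gamma^2$ with $\Gamma(0)=\frac12$. Thus
\[
\Gamma(y)=\tfrac12+\tfrac1{\sqrt2}\tanh\tfrac y{\sqrt2},\qquad \Gamma(1)<1<\Gamma(2).
\]
As $(q,m)\to(0,0)$, the solutions converge on $[0,2]$, uniformly in $l$. By the intermediate value theorem, with $l=0$ or $l=L-b$, there is $L\in(1,2)$ such that $\Gamma(L)=(1+2q)/(1-q)$. Multiply the solution by a constant so that
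\[
Y_1(L)=1+2q,\qquad Y_2(L)=1-q .
\]

Put $v_0(x)=w(x+l)$ on $[-l,b]$ and continue it with slope one. The uniform bounds follow from the convergence just noted. For small $q$,
\[
p:=qv_0(b)+\tfrac32(1+q)\in(\tfrac32,2).
\]
At $x=b+s$ the two exponential averages of $\dd v_0$ are $1+2qe^{-s}$ and $1-qe^{-2s}$. Therefore
\[
h(b+s)=p-q\big(v_0(b)+s\big)-(1+2qe^{-s})-\tfrac12(1-qe^{-2s})=H(s).
\]

Finally, let $l=0$. Then $v_0'(b-)=p/2<1$. Also $2w''=(2+q)w'-Y_1-Y_2=-\frac12Y_2+O(q)$, which is negative on $[0,2]$ for small $q$.
\end{proof}

Fix such $q$ and $m$. The next lemma allows us to prescribe both $v$ and $h$ just above the threshold while keeping the claim density log-convex.

\begin{lemma}\label{perturb}
Let $g,\zeta\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$. Suppose that $\zeta\ge0$, and that on $[1,\infty)$ the function $g$ is constant and $\zeta=0$. For all sufficiently small $\eta>0$, all $\varepsilon\in(0,\eta^5]$ and every choice in Lemma \ref{base}, there is a positive log-convex L\'evy density $\kappa\in C^1[0,\infty)$ with $\int_0^\infty z\kappa(z)\dd z<p$ and the following property. The function
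\[
v(x)=v_0(x)+\varepsilon g\big((x-b)/\eta\big)
\]
is nondecreasing, and \eqref{h} satisfies $h=0$ a.e.\ on $(-l,b)$ and
\begin{equation}\label{hshape}
h(b+s)=-\varepsilon\zeta(s/\eta)\quad(0<s\le\eta),\qquad h(b+s)<0\quad(s>\eta).
\end{equation}
\end{lemma}

\begin{proof}
All constants below are uniform in the choices of Lemma \ref{base}. Let $\eta<\frac12$ and $g_\eta(s)=g(s/\eta)$. Since $\varepsilon g_\eta'=O(\eta)$, the function $v$ is nondecreasing for small $\eta$.

We look for $k(z)=k_0(z)+\theta(z-L)$, where $\theta$ is supported in $[0,1]$. For $x<b$, formula \eqref{h} involves $k$ only on $[0,L]$, so $h=0$ there. For $s>0$,
\begin{equation}\label{hpert}
h(b+s)=H(s)+\varepsilon D(s)-\int_{[0,s]}\theta(s-u)\,\dd v(u-l),
\end{equation}
where
\[
D(s)=pg_\eta'(s)-\int_0^sk_0(u)g_\eta'(s-u)\,\dd u .
\]
The functions $\varepsilon D$ and $\varepsilon\zeta(\cdot/\eta)$ vanish to all orders at $0$. They and their first three derivatives are $O(\eta)$ on $[0,\infty)$.

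On $[0,1]$ define
\[
F(s)=H(s)-H\big((s-\eta)^+\big)+\varepsilon D(s)+\varepsilon\zeta(s/\eta).
\]
We have $H(0)=H'(0)=H''(0)=0$ and $H'''(0)=-2q$. So $F''$ is Lipschitz, $F(0)=F'(0)=F''(0)=0$, and
\[
F,\ F',\ F''=O(\eta),\qquad F'''=-2q\one_{(0,\eta)}+O(\eta)\quad\text{a.e.}
\]

Let $\theta_0$ solve the Volterra equation
\[
v_0(-l)\theta_0(s)+\int_0^s\theta_0(s-u)v_0'(u-l)\,\dd u=F(s),\qquad 0\le s\le1 .
\]
Then $\theta_0=F/v_0(-l)+K*F$, where the resolvent kernel $K$ is uniformly bounded on $[0,1]$. Because $F$, $F'$ and $F''$ vanish at $0$, the same formula links $\theta_0^{(i)}$ to $F^{(i)}$ for $i\le3$. Since $\int_0^1|F'''|=O(\eta)$, we obtain
\begin{equation}\label{theta}
\theta_0,\ \theta_0',\ \theta_0''=O(\eta),\qquad \theta_0'''=-\frac{2q}{v_0(-l)}\one_{(0,\eta)}+O(\eta)\quad\text{a.e.}
\end{equation}
Multiply $\theta_0$ by a fixed smooth cutoff that equals one on $[0,\frac12]$ and zero near $1$, and extend the product by zero. This defines $\theta\in C^2(\mathbb R)$. It has a Lipschitz second derivative and also satisfies \eqref{theta}.

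Put $\kappa(z)=\kappa_0(z)-\theta'(z-L)$, so that $k(z)=q+\int_z^\infty\kappa$. Outside $[L,L+1]$ we have $\kappa=\kappa_0$. On that interval,
\[
\kappa=\kappa_0+O(\eta),\qquad\kappa'=\kappa_0'+O(\eta),\qquad\kappa''\ge\kappa_0''-O(\eta)\quad\text{a.e.},
\]
because the only term of \eqref{theta} that is not small is negative. By \eqref{strict}, for small $\eta$ we have $\kappa>0$ and $\kappa\kappa''>(\kappa')^2$ a.e. As $\kappa'$ is Lipschitz, $\kappa$ is log-convex. Also $\int z\kappa(z)\dd z=\frac32+O(\eta)<p$.

It remains to check \eqref{hshape}. For $s\le\frac12<L$, the integral in \eqref{hpert} equals $F(s)$. Hence
\[
h(b+s)=H\big((s-\eta)^+\big)-\varepsilon\zeta(s/\eta),
\]
which has the required form. For $s\ge\frac12$, that integral is uniformly $O(\eta)$, since $\dd v$ has bounded mass on unit intervals. So $h(b+s)\le H(\frac12)+O(\eta)<0$.
\end{proof}

\subsection{Arbitrary triggers under classical ruin}

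We say that the optimal decisions are \emph{forced} if every optimal strategy behaves as follows. Started at an interior point $c$ of $S$, it pays at time zero down to $a(c)$. Started outside $S$, it does not pay at time zero.

Below we use the elementary fact that every closed subset of $\mathbb R$ is the zero set of a smooth function with values in $[0,1)$, all of whose derivatives vanish on that set.

\begin{theorem}\label{triggers}
Let $E\subset[0,1]$ be compact, with $0,1\in E$. There are $q,\beta,\eta>0$ and a Cram\'er--Lundberg model with a $C^1$ log-convex claim density, classical ruin, one threshold $b>0$ and positive safety loading on both sides of $b$, such that there is exactly one target and
\[
S=b+\eta\big(E\cup[1,\infty)\big).
\]
The optimal decisions are forced.
\end{theorem}

\begin{proof}
Take $l=0$ in Lemma \ref{base}. The function $f_0(x)=v_0(x)-x$ is strictly concave on $[0,b]$, and $f_0'(b-)<0$. So it has a unique maximiser $a\in[0,b)$. Put $\beta=f_0(a)-f_0(b)>0$.

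Choose a smooth $g$ with values in $[0,1)$ and zero set $(-\infty,0]\cup E\cup[1,\infty)$. Choose a smooth $\zeta\ge0$ that is positive exactly on the interior of $E$. Apply Lemma \ref{perturb} with $\varepsilon<\beta$.

On $[0,b)$, strict concavity gives $v>\mathcal Mv$. For $x\ge b$, the unique maximiser of $v(y)-y$ on $[0,x]$ is $a$, and
\[
v(x)-\mathcal Mv(x)=\varepsilon g\big((x-b)/\eta\big).
\]
Thus $S_v$ is the stated set, and \eqref{crit} follows from \eqref{hshape}. By Lemma \ref{ver}, $V=v$.

Let $c$ be an interior point of $S$. By \eqref{hshape}, $h<0$ on some interval $(c,c')$. If $P_c(\tau_1>0)>0$, then
\[
V_\pi(c)\le E_c\big[Z_{\tau_1}v(R_{\tau_1})\big]\le v(c)+E_c\int_0^{\tau_1}Z_sh(R_s)\,\dd s<v(c).
\]
So an optimal strategy pays at once. By \eqref{loss}, a payment at time zero in an optimal strategy has zero loss. It must therefore start in $S$ and end at the unique maximiser. Hence the decisions are forced.
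\end{proof}

For example, $E$ may be the union of any finite number of disjoint intervals, or of infinitely many intervals and their limit points. In the second case no strategy that pays on finitely many intervals and waits elsewhere is optimal for all initial capitals. Without refraction, a log-convex density always gives a single interval \cite{L09}.

\subsection{Arbitrary targets under an ultimate bankruptcy barrier}

In the last proof, $\beta$ had to equal the fall of $f_0$ below the threshold. The perturbation was too small to create a new maximum, and hence a new target. With a finite bankruptcy barrier this fall can take place in $(-l,0)$, where \eqref{draw} imposes no condition. The cost can then be as small as the perturbation.

\begin{theorem}\label{targets}
Let $m\ge0$, $l\in(0,\infty)$ and $J\ge1$. Let $E_1,\dots,E_J$ be nonempty compact sets, and let $a_1,\dots,a_J$ be numbers with
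\[
0<a_1<\min E_1\le\max E_1<a_2<\dots<a_J<\min E_J\le\max E_J=1 .
\]
There are $q,\beta,\eta>0$ and a Cram\'er--Lundberg model with ruin parameters $(m,l)$, a $C^1$ log-convex claim density, one threshold $b$ and positive safety loading on both sides of $b$, such that
\[
S=b+\eta\big(E_1\cup\dots\cup E_J\cup[1,\infty)\big).
\]
The target of each point of $b+\eta E_j$ is $b+\eta a_j$, and the target of each point above $b+\eta$ is $b+\eta a_J$. The optimal decisions are forced. The model can be chosen with $b=0$ or with $b>0$.
\end{theorem}

\begin{proof}
Changes of the units of money and time preserve all the stated properties and rescale $l$ and $m$ independently. So it suffices to construct the model for some $l>0$, and for $m=0$ or one small $m>0$.

Let $E=\bigcup_jE_j$, $c_j^-=\min E_j$, $c_j^+=\max E_j$ and $c_0^+=0$. Choose a smooth $\omega$ with values in $[0,1)$ and zero set $E$, whose derivatives all vanish on $E$. Define $g$ as follows:
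\begin{itemize}
\item $g=0$ on $(-\infty,0]$, and $g=J-1$ on $[1,\infty)$;
\item on $[c_{j-1}^+,a_j]$, $g$ increases strictly to the value $j$;
\item on $[a_j,c_j^-]$, $g$ decreases strictly to the value $j-1$;
\item on $[c_j^-,c_j^+]$, $g=j-1+\omega$.
\end{itemize}
Choose the monotone pieces smooth, with all derivatives vanishing at their endpoints. Then $g$ is smooth, and for $s\ge0$,
\begin{equation}\label{gpattern}
g(s)\ge\max_{[0,s]}g-1,\qquad\text{with equality exactly on }E\cup[1,\infty).
\end{equation}
For $s\in E_j$ the unique maximiser of $g$ on $[0,s]$ is $a_j$, and for $s\ge1$ it is $a_J$. Choose a smooth $\zeta\ge0$ that is positive exactly on the interior of $E$.

Fix $\eta$ and $\varepsilon$ as in Lemma \ref{perturb}; they do not depend on $b$. Put $\beta=\varepsilon$. Now take $b\in[0,\frac12]$ so small that the oscillation of $v_0(x)-x$ on $[0,b]$ is less than $\beta$. This holds for $b=0$ and for all small $b>0$, by the uniform bound on $v_0'$. Lemma \ref{base} supplies $l=L-b>0$.

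For $x\ge b$, the function of Lemma \ref{perturb} satisfies
\[
v(x)-x=v_0(b)-b+\beta g\big((x-b)/\eta\big).
\]
By the choice of $b$, we have $v>\mathcal Mv$ on $[0,b+\eta a_1]$. Also, the value of $v(x)-x$ at $b+\eta a_1$ exceeds all its values on $[0,b]$. Beyond that point, \eqref{gpattern} gives $v\ge\mathcal Mv$ and identifies $S_v$ and the maximisers as stated.

By \eqref{hshape}, condition \eqref{crit} holds, so $V=v$ by Lemma \ref{ver}. The decisions are forced by the last paragraph of the proof of Theorem \ref{triggers}.
\end{proof}

\begin{remark}
Before rescaling, the densities in Theorems \ref{triggers} and \ref{targets} differ from $e^{-z}+2e^{-2z}$ only on an interval of length one, and by $O(\eta)$ in the $C^1$ norm. So all these patterns occur arbitrarily close to one mixture of two exponential distributions. For $J\ge3$, the pattern of Theorem \ref{targets} is impossible under (LC) with one threshold and $l\in\{0,\infty\}$, by Corollary \ref{count}.
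\end{remark}

\appendix
\section{Proofs of the auxiliary results}

\subsection{Proof of Lemma \ref{redlemma}}\label{appA}

Fix $x_*<x_1<x_2$ and put $\alpha=r(x_1)$. There is $x'\in(0,x_1)$ with $k(x')\ge r(x')P(x')$. The function $k-r(x')P$ has derivative $k\,(r(x')-r)$, so it is smallest at $x'$. It is therefore nonnegative everywhere. Since $0\le\alpha\le r(x')$ and $k>0$,
\begin{equation}\label{kP}
k-\alpha P\ge0\qquad\text{on }(0,\infty).
\end{equation}

Let $e_\alpha(y)=e^{-\alpha y}\one\{y\ge0\}$. We show that $W^{(q)}*e_\alpha$ is convex on $\mathbb R$. Its second derivative, as a distribution, has Laplace transform $1/\Xi$, where
\[
\Xi(\lambda)=(\lambda+\alpha)\frac{\psi(\lambda)-q}{\lambda^2}=(\lambda+\alpha)\Big(\frac{\sigma^2}2+\int_0^\infty e^{-\lambda z}P(z)\,\dd z\Big).
\]
Writing $\lambda\int_0^\infty e^{-\lambda z}P(z)\dd z=\int_0^\infty e^{-s}P(s/\lambda)\dd s$ and using $P'=-k$, we get
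\[
\Xi'(\lambda)=\frac{\sigma^2}2+\int_0^\infty ze^{-\lambda z}\big(k(z)-\alpha P(z)\big)\dd z .
\]
By \eqref{kP}, $\Xi'$ is completely monotone. Since $\Xi>0$ on $(\phi(q),\infty)$, the function $1/\Xi$ is completely monotone there. By Bernstein's theorem it is the transform of a nonnegative measure \cite[Section XIII.4]{F}. This proves the convexity.

For $y\ge0$ put
\[
B(y)=\frac{k(x_2+y)}{k(x_2)}-\frac{k(x_1+y)}{k(x_1)}
=\frac{k(x_1+y)}{k(x_1)}\Big(\frac{k(x_2+y)\,k(x_1)}{k(x_1+y)\,k(x_2)}-1\Big),
\]
and put $B=0$ on $(-\infty,0)$. By (LC), both $e^{\alpha y}k(x_1+y)$ and the last bracket are nonnegative and nondecreasing. So $e^{\alpha y}B(y)$ is nondecreasing. This means that $B$ is the convolution of $e_\alpha$ with a nonnegative measure. Also
\[
W^{(q+m)}=W^{(q)}+mW^{(q)}*W^{(q+m)},
\]
as one sees by taking Laplace transforms. Hence $B*W^{(q+m)}$ is the convolution of $W^{(q)}*e_\alpha$ with a nonnegative measure, and is convex.

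The function $B$ is Lipschitz, with a right-continuous right derivative $B'$. So the second derivative of $B*W^{(q+m)}$ is a.e.\ equal to the right-continuous function
\[
y\longmapsto\int_{[0,y]}B'(y-u)\,W^{(q+m)}(\dd u).
\]
This function is therefore nonnegative everywhere. At $y=l$ we obtain
\[
\int_{[0,l]}\Big(\frac{\kappa(x_1+l-u)}{k(x_1)}-\frac{\kappa(x_2+l-u)}{k(x_2)}\Big)W^{(q+m)}(\dd u)\ge0,
\]
which is the assertion. \qed

\subsection{Proof of Proposition \ref{exist}}\label{appB}

For a nondecreasing $v\ge0$ of at most linear growth, define
\[
g_v(x)=\min(x/\beta,1)\,(\mathcal Mv(x))^+\quad(x>0),\qquad g_v(x)=0\quad(x\le0),
\]
and $\mathcal Tv(x)=\sup_\tau E_x[Z_\tau g_v(R_\tau)]$. The function $g_v$ is nondecreasing and $g_v(0+)=0$. Since $\Delta$ is nondecreasing, solutions of \eqref{R} driven by the same increments preserve the order of their initial values. Hence $\mathcal Tv$ is nondecreasing.

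Write $\phi=\phi(q)$ and let
\[
u(x)=\inf_{c\ge0}\big\{c+e^{\phi(x-c)}/\phi\big\},
\]
so that $u(x)=x+1/\phi$ for $x\ge0$. Because $R\le X$ and $e^{-qt+\phi X_t}$ is a martingale, $E_x[Z_\tau u(R_\tau)]\le u(x)$ for every $\tau$. Also $g_u\le u$, so $\mathcal Tu\le u$. The iterates $\mathcal T^j0$ therefore increase to a function $v\le u$. By monotone convergence, $v=\mathcal Tv$.

Next we prove continuity. Let $\mathbb W$ be the $(q+m)$-scale function of $X_t-t\sum_i\delta_i$, a process that lies below $R$. Suppose $l<\infty$. For $-l\le y<x$, waiting until $R$ reaches $x$ gives
\[
v(x)\ge v(y)\ge\frac{\mathbb W(y+l)}{\mathbb W(x+l)}\,v(x).
\]
For $l=\infty$ the ratio is replaced by $e^{-C(x-y)}$ with a constant $C$. So $v$ is continuous on $(-l,\infty)$, and it is right-continuous at a finite $-l$ in the BV case. In the UBV case with $l<\infty$, comparison with $X$ gives, for $-l\le x<\varepsilon-l$,
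\[
v(x)\le g_v(\varepsilon-l)+v(\varepsilon-l)\frac{W^{(q)}(x+l)}{W^{(q)}(\varepsilon)} .
\]
Letting $x\downarrow-l$ and then $\varepsilon\downarrow0$ shows that $v(-l+)=v(-l)=0$. Thus $v$ is continuous on $[-l,\infty)$, and $g_v$ is continuous on $\mathbb R$.

The gain process $Z_tg_v(R_t)$ is now right-continuous and left-continuous along stopping times. It has an integrable supremum and tends to zero. For such a gain, the Snell envelope is a supermartingale, and it is a martingale until it first meets the gain. In the present Markovian setting, with a continuous value function, the envelope is $Z_tv(R_t)$. For these facts see \cite[Sections 2.1 and 2.2]{PS}. They give (H2), and the martingale property until $R$ enters $\{v=g_v\}$.

On $[\beta,\infty)$ we have $v\ge g_v=\mathcal Mv$. On $[0,\beta)$, monotonicity gives $v>\mathcal Mv$. So (H1) holds. Moreover, at a point below $\beta$ the equality $v=g_v$ forces $v=0$. A nonnegative supermartingale stays at zero once it reaches zero, so (H3) follows.

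Hence $v$ is a solution of at most linear growth. By Lemma \ref{ver}, $V=v$ and $\pi_V$ is optimal. Finally, if $S_V$ were bounded, (H3) and the growth bound would make $V$ bounded. This contradicts $V(x)\ge x-\beta$. \qed

\end{document}
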